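# A randomized crossover makes choice titration valid for every monotone learning model

Claude

*Autonomous unpublished manuscript*

## Abstract

Choice titration estimates the reward at which an adjusting option has the same utility as a standard, but the estimate is biased by the way the subject learns. We ask what a titration can guarantee when the learning model is unknown. Call a subject monotone if improving the rewards from a key never turns a choice of that key into a choice of the other. We introduce a procedure that assigns rewards to keys by coin tosses and prove that, for every monotone subject, it reports a wrong interval with at most a prescribed probability $\alpha$. If the subject also settles to a reward-sensitive steady state under constant rewards, the procedure stops almost surely, and an extension gives an exactly unbiased estimate with bounded variance. No procedure can guarantee such an estimate in finite expected time, even if subjects remember only their last rewards. We then consider subjects with regular utility and choice functions who start with equal estimates and average rewards with any non-increasing weights. For these we determine the number of trials needed for an interval of length $\varepsilon$, up to constants and an iterated logarithm. Our procedure attains this number given a regularity bound but not the weights. For learning rate $m$ the order is $(\varepsilon^{-2}+(m\varepsilon)^{-2/3})\log(1/\alpha)$.

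## Introduction

A pigeon will wait a few seconds for a larger portion of grain, but it will not wait indefinitely. The delay at which the large portion is worth exactly as much as a small prompt one is a *utility equivalence point*. Theories of delay discounting disagree about where these points lie, so testing the theories requires a method for locating them.

The usual method is titration (Mazur, 1984, 1987; Richards, Mitchell, de Wit, & Seiden, 1997). One key delivers a fixed standard reward. The reward on the other key is made worse when the subject prefers that key and better when the subject avoids it. The average of the adjusted values, the *indifference point*, is taken as the estimate.

Steele-Feldman and Anderson (2013) showed that this estimate is biased for simple reinforcement learners. They proved the bias for subjects that remember only their last rewards and simulated it for longer memories. They also questioned the customary correction and concluded that a better correction or a different procedure may be needed. Cardinal, Daw, Robbins, and Everitt (2002) raised a further difficulty when they found no clear evidence that rats were sensitive to the adjusting delay. A correction derived from one learning model would meet neither objection, because the experimenter does not know which model the subject follows.

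In this paper we give a titration whose error guarantee needs only a qualitative assumption about learning, a form of the law of effect. The subject may have arbitrary memory, a preference for one key, and a choice rule that drifts. We also determine what such a guarantee costs. For regular subjects that use weighted averages with a common starting value, the cost is governed by one quantity computed from the weights, and our procedure comes within a constant and an iterated logarithm of the best valid procedure designed for that subject.

The next section defines the classes of subjects. We then show what conventional procedures cannot do, describe the crossover procedure, and state results on its validity and duration. All proofs are in the Appendix.

## Reinforcement Learning Models

### Modeling Framework

There are two keys, $A$ and $B$. In block $N$ the experimenter assigns a reward to each key. The subject receives one reward from each and then makes a free choice, recorded as $Y_N=1$ for $A$ and $Y_N=0$ for $B$. In the next block, the reward from the chosen key serves as the outcome of this choice and the other reward is given on a forced trial. The keys are therefore sampled equally whatever the subject prefers.

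A *procedure* may use a random seed $\Theta$, independent of the subject. Its assignments, its decision to stop, and its report are measurable functions of $\Theta$ and the choices made so far. We call the seed together with the choices the *record*.

*Utility functions*

Each reward is either the standard or an adjusting reward with titrating value $x$. We scale and orient the titrating range so that $x\in[0,1]$ and larger values are better, which reverses the axis for delays. The utility function (UF) $U$ is continuous and strictly increasing, with range $I=U([0,1])$. The standard has utility $u_S\in I$, and the equivalence point $\tilde\tau$ is defined by $U(\tilde\tau)=u_S$. Both $U$ and $u_S$ are unknown.

*Monotone subjects*

Let $u_t^A$ and $u_t^B$ be the utilities delivered in block $t$. A subject is *monotone* if

$$Y_N=f_N(\omega;\,u_1^A,\dots,u_N^A;\,u_1^B,\dots,u_N^B), \qquad (1)$$

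where $\omega$ collects all of the subject's own randomness and each $f_N$ is non-decreasing in every $u_t^A$ and non-increasing in every $u_t^B$.

In the framework of Steele-Feldman and Anderson (2013), the subject keeps estimators $\hat u^A_N,\hat u^B_N$ and selects $A$ with probability $C(\hat u_N^A,\hat u_N^B)$. The choice function (CF) $C$ increases in its first argument and decreases in its second. Generating each choice by comparing this probability with a uniform random number shows that the subject is monotone whenever each estimator is non-decreasing in its samples.

This covers the last sample estimator (LSE), the exponentially weighted moving average (EWMA), sample means and medians, and unequal learning rates for gains and losses. The CF may favor one key, vary over time, or favor repeating the previous choice. A subject that ignores rewards altogether is also monotone.

Nothing can be measured in that last case, so stopping requires a further condition. A subject is *responsive* if there is a function $Q(y,z)$, strictly increasing in $y$ and strictly decreasing in $z$, with the following property. For each $y,z\in I$, when the keys deliver these utilities for $L$ consecutive blocks, the fraction of $A$ choices converges to $Q(y,z)$ in conditional probability as $L\to\infty$, uniformly over earlier rewards and choices. No rate of convergence is assumed. An EWMA with any learning rate and any continuous, strictly monotone CF is responsive.

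*Estimators and choice functions*

The results on duration concern a narrower class. For $\kappa\ge2$, a subject is *$\kappa$-regular* if it meets three conditions.

First, all difference quotients of $U$ lie in $[1/\kappa,\kappa]$.

Second, the estimators start from a common value $u_0\in I$ and follow

$$\hat u_N^a=u_0+\sum_{t=1}^N w_{N-t}\,(u_t^a-u_0),\qquad a\in\{A,B\}, \qquad (2)$$

where $w_0>0$, $w_0\ge w_1\ge\dots\ge0$, and $\sum_k w_k\le1$. The EWMA has $w_k=m(1-m)^k$, and the LSE is the case $m=1$.

Third, given the past, $A$ is chosen with probability $C(\hat u_N^A,\hat u_N^B)$, where $C$ is continuously differentiable on $I^2$ and

$$\tfrac1\kappa\le C\le1-\tfrac1\kappa,\qquad \tfrac1\kappa\le\partial_1C\le\kappa,\qquad \tfrac1\kappa\le-\partial_2C\le\kappa,\qquad C(y,y)=p_0 \qquad (3)$$

for some constant $p_0$. A side bias corresponds to $p_0\ne1/2$.

For suitable $\kappa$, these conditions admit hyperbolic and exponential UFs on a bounded range. They admit the Boltzmann CF and, when utilities are positive, the generalized matching CF. The constant $\kappa$ places no restriction on the length of the memory. Regular subjects are monotone and responsive.

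## Analyzing Titration Experiments

### Titration bias

The bias of the indifference point might seem to be an accident of the adjustment rule. Shrinking the steps can indeed remove it in the limit for an LSE subject without side bias (Robbins & Monro, 1951). In an experiment of finite expected length, however, no rule removes it exactly while keeping the variance bounded.

Fix a CF satisfying Eq. (3) on $I=[1,2]$. Let $\mathcal L$ consist of the LSE subjects with this CF, any $\tilde\tau\in(0,1)$, and any UF with range $I$ and difference quotients in $[1/2,3/2]$.

<u>Theorem B.1:</u> Suppose that for every subject in $\mathcal L$ a procedure stops almost surely and reports an estimate $\hat\tau$ with $E(\hat\tau)=\tilde\tau$, and that the variance of $\hat\tau$ is bounded over $\mathcal L$. Then its expected duration is infinite for $U(x)=1+x$ and all but countably many $\tilde\tau$.

The variance condition is automatic for any average of titrating values. We therefore take a guaranteed interval as the primary goal. Throughout, $0<\varepsilon\le1/4$ and $0<\alpha\le1/20$. A procedure is *$(\varepsilon,\alpha)$-valid* if it reports an interval of length at most $\varepsilon$ whenever it stops and, for every monotone subject,

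$$\Pr(\text{it stops and the interval misses }\tilde\tau)\le\alpha. \qquad (4)$$

<u>Theorem B.2:</u> If an $(\varepsilon,\alpha)$-valid procedure always gives an adjusting reward on key $A$ and the standard on key $B$, then for every monotone subject it stops with probability at most $2\alpha$. An $(\varepsilon,\alpha)$-valid procedure that does not randomize never stops.

With a fixed assignment, a preference for the key cannot be separated from a preference for its reward. Smaller steps, longer waits, and stricter stability criteria do not change this.

### The Crossover Titration Procedure

The procedure has one tuning constant $K\ge2$. Its unit is a *probe* of a value $x$ at length $L$, which consists of three phases of $L$ blocks each.

1. *Baseline.* Both keys deliver the standard.
2. *Test.* A fair coin $\xi=\pm1$ is tossed. Key $A$ delivers $x$ if $\xi=1$, and key $B$ delivers $x$ if $\xi=-1$. The other key delivers the standard.
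3. *Reversal.* The assignment of the test phase is exchanged.

Let $S_0$ and $S_1$ count the $A$ choices in the baseline and test phases. The *score* of the probe is

$$Z=\xi\,\psi(R/K),\qquad R=\frac{S_1-S_0}{\sqrt L}, \qquad (5)$$

where $\psi(r)=\max(-1,\min(1,r))$. A positive score means that choices moved toward the key delivering $x$. The reversal is not scored. Its purpose is to offset the trace that the test leaves in a long memory.

Let $\varepsilon_j=(2/3)^j$, and let $J$ be the least integer with $\varepsilon_J\le\varepsilon$. Stage $j=0,\dots,J-1$ begins with an interval of length $\varepsilon_j$, initially $[0,1]$. It proceeds through levels $k=0,1,2,\dots$, with

$$L_{jk}=2^k\lceil\varepsilon_j^{-2}\rceil,\qquad \ell_{jk}=\log\frac{16(J-j)^2(k+1)^2}{\alpha},\qquad n_{jk}=\lceil K^3\ell_{jk}\rceil. \qquad (6)$$

At level $k$, each of the two trisection points of the interval in turn receives a *batch* of $n_{jk}$ probes of length $L_{jk}$.

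- If the scores of a batch sum to at least $\sqrt{2n_{jk}\ell_{jk}}$, the point is declared too high and the lower two thirds of the interval are kept.
- If they sum to at most $-\sqrt{2n_{jk}\ell_{jk}}$, the point is declared too low and the upper two thirds are kept.

The first declaration ends the stage. After the last stage the remaining interval is reported.

*Analytic Results*

<u>Theorem C.1:</u> For every $K\ge2$, crossover titration is $(\varepsilon,\alpha)$-valid. It stops almost surely for every responsive subject. Both statements also hold conditionally on any earlier history of the subject.

This gives a test of utility functions that does not depend on a learning model. Run the procedure on a monotone subject for $q$ standards, each at level $\alpha/q$. With probability at least $1-\alpha$, every reported interval is correct. A family of UFs, such as the hyperbolic or exponential family, can then be rejected at level $\alpha$ if none of its members places its equivalence points in all the intervals.

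The intervals also yield exact unbiasedness through the randomized telescoping sum of McLeish (2011) and Rhee and Glynn (2015). Draw an independent integer $G\ge0$ with $\Pr(G\ge r)=2^{-r}$. For $r=0,\dots,G$, run crossover titration with length $2^{-r}\varepsilon$ and error probability $4^{-r}\varepsilon^2/2$, and let $X_r$ be the midpoint of the result. Report

$$\hat\tau=X_0+\sum_{r=1}^G2^r(X_r-X_{r-1}). \qquad (7)$$

<u>Theorem C.2:</u> For every monotone responsive subject, this experiment ends almost surely, $E(\hat\tau)=\tilde\tau$, and $\hat\tau$ has standard deviation at most $9\varepsilon$.

The estimate can fall outside $[0,1]$, and the expected duration is infinite. Theorem B.1 shows that no procedure with the same guarantees has finite expected duration for all these subjects.

*Longer Memories*

For a regular subject, define the step response $W(L)=w_0+\dots+w_{L-1}$, with $W(0)=0$ and linear interpolation between integers. The *resolution time* $T(\varepsilon)$ is the unique solution of

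$$\varepsilon\,W(T)\sqrt T=1. \qquad (8)$$

A utility difference $\varepsilon$ maintained for $L$ blocks changes the number of $A$ choices by an amount of order $\varepsilon LW(L)$, while chance changes it by order $\sqrt L$. The two are equal at the resolution time. Since $W\le1$, we have $T(\varepsilon)\ge\varepsilon^{-2}$. Put $\lambda=1+\log(\varepsilon^2T(\varepsilon))$.

<u>Theorem D.1:</u> There is a constant $K_0(\kappa)$ such that the following holds for every $K\ge K_0(\kappa)$ and every $\kappa$-regular subject. With probability at least $1-\alpha$, crossover titration reports a correct interval within

$$c\,K^3\,T(\varepsilon)\log(\lambda/\alpha)$$

blocks, where $c$ is an absolute constant.

<u>Theorem D.2:</u> If any $(\varepsilon,\alpha)$-valid procedure stops within $N$ blocks with probability at least $1/2$ for a given $\kappa$-regular subject, then

$$N\ge\frac{T(\varepsilon)\log(1/\alpha)}{1300\,\kappa^6}.$$

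The lower bound holds for each regular subject separately, even if the procedure was designed for that subject. With $K=K_0(\kappa)$, the two bounds agree up to a factor depending only on $\kappa$ whenever $\lambda\le1/\alpha$. Otherwise they may differ by a further factor of order $\log\lambda$, an iterated logarithm that we have not eliminated.

*Magnitude of the cost: Exponential weights*

For the EWMA, $W(L)$ is within absolute constant factors of $\min(1,mL)$. Eq. (8) then gives

$$T(\varepsilon)\asymp\varepsilon^{-2}+(m\varepsilon)^{-2/3}. \qquad (9)$$

When $m\ge\varepsilon^2$, the quantity $\lambda$ is bounded and the optimal duration has order $\varepsilon^{-2}\log(1/\alpha)$, just as for the LSE. When $m\ll\varepsilon^2$, memory dominates, but the resolution time is only a fraction of order $(m/\varepsilon^2)^{1/3}$ of the memory length $1/m$. A sufficiently slow learner that starts with equal estimates can thus be measured long before it would reach a steady state.

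*Comparison with earlier results*

Combining interval search with sequential sign tests is an established approach to noisy root finding (Frazier, Henderson, & Waeber, 2019; Yu, Banerjee, & Ritov, 2025), and our stages follow it. In that work the mean response depends on the current stimulus alone. Zhang, Lin, Chen, and Sandholm (2025) recover the utilities of learning agents, but they assume a regret bound and payments that add to utility in known units.

Randomly switching a treatment within one unit is known as a switchback design. Analyses of such designs assume a finite carryover horizon (Bojinov, Simchi-Levi, & Zhao, 2023; Liu & Zhong, 2026), geometric mixing (Hu & Wager, 2022), or a linear response (Liang & Recht, 2025). We need only the sign of an effect, and so can replace these assumptions with monotonicity. The idea that monotonicity extends a randomization test to a one-sided hypothesis appears in Caughey, Dafoe, Li, and Miratrix (2023).

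The proof of Theorem B.1 follows the Hellinger approach of Liu and Brown (1993). That of Theorem D.2 adapts the covering bound of Yang and Barron (1999) to an experiment with feedback. To our knowledge, neither a titration valid for all monotone learners nor the characterization of its cost by $T(\varepsilon)$ has been given before.

## Discussion

Conventional titration asks when a subject chooses two keys equally often. The answer depends on memory and side bias as well as on utility. Crossover titration asks whether choices follow a coin that moved the rewards. When the two rewards have equal utility, Eq. (1) implies that the coin has no effect, and otherwise monotonicity fixes the direction of any effect. The details of learning then influence the length of the experiment but not its error bound.

This also addresses the concern of Cardinal et al. (2002). A subject that ignores the rewards produces the same record for every $\tilde\tau$, so it yields an interval with probability at most $2\alpha$.

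The results have limits. Utilities are assumed to be fixed, and contrast effects, a tendency to alternate, or strategic responding can violate monotonicity. The duration bound requires equal initial estimates and a known regularity bound, although validity requires neither. Our constants are far too large to serve as laboratory recommendations, and the procedure has not been tried with animals.

There is room to improve the constants, since the sign property proved below holds for any bounded non-decreasing $\psi$ and any probe length fixed before the coin is tossed. Running conventional and crossover titrations on the same subjects would then show how far indifference points lie from equivalence points.

## Appendix

We use two standard tools. The first is the Azuma–Hoeffding inequality (Azuma, 1967; Hoeffding, 1963). If $Z_1,\dots,Z_n\in[-1,1]$ have conditional means $\mu_i$ given the past, then for either sign

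$$\Pr\Big(\pm\sum_i(Z_i-\mu_i)\ge\sqrt{2n\ell}\Big)\le e^{-\ell}. \qquad (10)$$

The second is the Kullback–Leibler divergence (Tsybakov, 2009, Chapter 2). For probability measures $P,P'$ and any event $F$,

$$\mathrm{KL}(P\|P')\ge\int\big(\sqrt{dP}-\sqrt{dP'}\big)^2,\qquad \mathrm{KL}(P\|P')\ge P(F)\log\frac1{P'(F)}-\log2. \qquad (11)$$

For Bernoulli distributions with $q\in[1/\kappa,1-1/\kappa]$,

$$\mathrm{kl}(p\|q)\le\frac{(p-q)^2}{q(1-q)}\le\kappa^2(p-q)^2. \qquad (12)$$

We write $\Pi(y)$ for the point of $I$ nearest to $y$.

### Titration Bias

<u>Proof of Theorem B.1:</u> For each key and each finite string of choices, the adjusting value assigned next, if any, is a function of $\Theta$. Its distribution has at most countably many atoms. Take $t\in(0,1)$ outside the countable union of these sets of atoms. Almost surely the value $t$ is never delivered.

Let $P$ be the law of the stopped record when $U(x)=1+x$ and $\tilde\tau=t$, and suppose that the expected duration under $P$ is finite. For $0<h<\min(t,1-t)$, let $P_h$ be the law when $u_S=1+t$ is unchanged but the UF is

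$$U_h(x)=1+x-\tfrac12\max(0,\,h-|x-t|).$$

This subject belongs to $\mathcal L$ and has equivalence point $t+h/3$.

Let $N_h$ count the blocks that deliver an adjusting value within $h$ of $t$. The choice probabilities of the two subjects agree in all other blocks and differ by at most $\kappa h$ in these. The log likelihood ratio has bounded increments and the duration has finite mean, so summing Eq. (12) up to the stopping time gives

$$\mathrm{KL}(P\|P_h)\le\kappa^4h^2E_P(N_h).$$

Let $\sigma^2$ bound the variance of $\hat\tau$. By unbiasedness, the Cauchy–Schwarz inequality, and Eq. (11),

$$\frac{h^2}9=\Big(\int(\hat\tau-t)(dP_h-dP)\Big)^2\le\mathrm{KL}(P\|P_h)\int(\hat\tau-t)^2\big(\sqrt{dP_h}+\sqrt{dP}\big)^2.$$

The last integral is at most $4\sigma^2+1$. Hence $E_P(N_h)$ is bounded away from zero as $h\to0$. But $N_h\to0$ almost surely and $N_h$ is at most the duration, which contradicts dominated convergence. ∎

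<u>Proof of Theorem B.2:</u> Given a monotone subject, construct two others with the same UF and with standard utility $u_S'=U(0)$ or $u_S'=U(1)$. Each replaces $u_t^B$ by $\Pi(u_t^B+u_S-u_S')$ before applying the original functions $f_N$. Both are monotone, and under the fixed assignment all three subjects produce the same record. Any reported interval misses $0$ or misses $1$. Each of these events has probability at most $\alpha$ by Eq. (4).

Next suppose that a procedure without randomization stops after some string of choices. Consider a subject that produces this string regardless of the rewards and whose equivalence point lies outside the resulting interval. This subject is monotone, and the procedure errs with probability one. ∎

### Crossover Titration

Call $d=U(x)-u_S$ the *gap* of a probe.

<u>Proposition 1:</u> For a monotone subject, the conditional mean of a score given the history before the probe is non-negative if $d\ge0$ and non-positive if $d\le0$.

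<u>Proof:</u> Condition on $\omega$ and on everything preceding the coin toss. This fixes $S_0$. It also fixes the two counts $S_1^+$ and $S_1^-$ that would result from $\xi=1$ and $\xi=-1$. If $d\ge0$, the first outcome gives key $A$ weakly better rewards and key $B$ weakly worse rewards than the second. Thus $S_1^+\ge S_1^-$ by Eq. (1). The conditional mean of $Z$ is

$$\frac12\left[\psi\Big(\frac{S_1^+-S_0}{K\sqrt L}\Big)-\psi\Big(\frac{S_1^--S_0}{K\sqrt L}\Big)\right]\ge0.$$

Averaging over $\omega$ and the baseline preserves the inequality. The case $d\le0$ is symmetric. ∎

<u>Proof of Theorem C.1:</u> Call a declaration *false* if it says "too high" when $x\le\tilde\tau$ or "too low" when $x\ge\tilde\tau$. By Proposition 1 and Eq. (10), a batch at stage $j$ and level $k$ makes a false declaration with conditional probability at most $2e^{-\ell_{jk}}$. There are at most two such batches, so the probability of any false declaration is at most

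$$4\sum_{j,k}e^{-\ell_{jk}}\le\frac\alpha4\Big(\frac{\pi^2}6\Big)^2<0.7\alpha. \qquad (13)$$

Without false declarations, every retained interval contains $\tilde\tau$. This proves validity.

Now let the subject be responsive. In any stage, at least one trisection point $x$ has a non-zero gap, say a positive one. Then

$$Q(U(x),u_S)>Q(u_S,u_S)>Q(u_S,U(x)).$$

Hence for some $b>0$, a probe of $x$ at length $L$ has $\xi(S_1-S_0)\ge bL$ with conditional probability at least $1-\eta_L$, where $\eta_L\to0$. For large $L$ this event implies $Z=1$, so a batch of $n$ probes has $E\sum(1-Z)\le2n\eta_L$.

Since $n\ge8\ell$, the threshold $\sqrt{2n\ell}$ is at most $n/2$. By Markov's inequality the batch fails to end the stage with probability at most $4\eta_L$. This tends to zero with the level, so each stage ends almost surely. Neither argument places any condition on the history before the run. ∎

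<u>Proof of Theorem C.2:</u> Each run ends almost surely and $G$ is finite. For the analysis, imagine that all runs $r\ge0$ are performed. The sequence $(X_r)$ is then independent of $G$. Theorem C.1 gives

$$E(X_r-\tilde\tau)^2\le\tfrac14\,4^{-r}\varepsilon^2+\tfrac12\,4^{-r}\varepsilon^2\le4^{-r}\varepsilon^2.$$

The term $\mathbf 1\{G\ge r\}\,2^r(X_r-X_{r-1})$ therefore has $L^2$ norm at most $3\varepsilon\,2^{-r/2}$, and its mean is $E(X_r)-E(X_{r-1})$. The series in Eq. (7) converges in $L^2$, and its mean telescopes to $\lim E(X_r)=\tilde\tau$. Finally,

$$\|\hat\tau-\tilde\tau\|_2\le\varepsilon\Big(1+3\sum_{r\ge1}2^{-r/2}\Big)<9\varepsilon.\qquad∎$$

### Longer Memories

Because the weights are non-negative and non-increasing, $W$ is non-decreasing and concave. Thus for $a\ge1$,

$$W(L)\le W(aL)\le aW(L),\qquad T(a\varepsilon)\le a^{-2/3}\,T(\varepsilon). \qquad (14)$$

The second statement follows from the first, since multiplying $L$ by $s\ge1$ multiplies $W(L)\sqrt L$ by at most $s^{3/2}$.

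*The upper bound*

Early probes with large gaps remain in memory while later probes try to detect small gaps. We control this interference by bounding its total over all future time. By Eq. (2), the difference

$$D_N=\hat u_N^A-\hat u_N^B=\sum_{t\le N}w_{N-t}(u_t^A-u_t^B)$$

is a sum of contributions from individual probes. Define the *footprint* of a probe as the sum over all $N$ of the absolute value of its contribution.

<u>Proposition 2:</u> For a regular subject, a probe with gap $d$ and length $L$ has footprint at most $2|d|LW(L)$.

<u>Proof:</u> Number the blocks so that the test phase starts at $i=1$. Put $b_i=\sum_{t=1}^{\min(i,L)}w_{i-t}$, with $b_i=0$ for $i\le0$. The contribution at block $i$ is $\xi d(b_i-b_{i-L})$. The sequence $b_i$ rises to $W(L)$ at $i=L$ and afterwards is non-increasing and non-negative. Hence

$$\sum_i|b_i-b_{i-L}|\le L\sum_i|b_i-b_{i-1}|\le2LW(L).\qquad∎$$

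<u>Proof of Theorem D.1:</u> Let $T_j=T(\varepsilon_j)$ and $k_j=\lceil\log_2(\varepsilon_j^2T_j)\rceil$. Write $L_j,\ell_j,n_j$ for the quantities in Eq. (6) at level $k_j$. Then

$$T_j\le L_j\le4T_j,\qquad\sum_{k\le k_j}L_{jk}\le8T_j. \qquad (15)$$

We will show that, with high probability, every stage $j$ ends by level $k_j$.

*Comparing stages.* Let $i\le j$ and $r=j-i$. We have $J-i\le(1+r)(J-j)$. Since $T_i\le T_j$, we also have $k_i\le k_j+2r$, and so $k_i+1\le(1+r)^2(k_j+1)$. Using $\ell_j\ge\log320$,

$$\ell_i\le\ell_j+6\log(1+r)\le(1+r)\ell_j,$$

and therefore $n_i\le(1+r)n_j$. Eq. (14) gives $T_i\le(2/3)^{2r/3}T_j$. Since $\sum_{r\ge0}(1+r)(2/3)^{r/3}<64$,

$$\sum_{i\le j}n_i\sqrt{T_i}\le64\,n_j\sqrt{T_j},\qquad\sum_{i\le j}n_iT_i\le64\,n_jT_j. \qquad (16)$$

*Bounding the interference.* Fix $j$, and let $x$ be the trisection point farther from $\tilde\tau$, taking the lower one in a tie. Condition on a history at which the level $k_j$ batch for $x$ is about to begin, no false declaration has occurred, and every earlier stage $i$ ended by level $k_i$. Abbreviate $L=L_j$, $n=n_j$, and $\ell=\ell_j$. The gap of $x$ satisfies $|d|\ge\varepsilon_j/(6\kappa)$. We treat $d>0$. For $d<0$ the same argument applies to $-Z$.

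A probe in stage $i\le j$, up to the end of this batch, has length $L'\le4T_i$ and gap $|d'|\le\kappa\varepsilon_i$. By Eqs. (8) and (14),

$$|d'|W(L')\le4\kappa/\sqrt{T_i}. \qquad (17)$$

Its footprint is thus at most $8\kappa L'/\sqrt{T_i}$. Each level of stage $i$ contains at most $2n_i$ probes. By Eqs. (15) and (16), all these footprints sum to at most

$$\sum_{i\le j}128\,\kappa\,n_i\sqrt{T_i}\le Mn\sqrt L,\qquad M=2^{13}\kappa.$$

For a probe in the present batch, let $H$ be the sum, over its baseline and test blocks, of the absolute contribution of all earlier probes to $D_N$. This quantity is determined before the probe begins. Call the probe *clean* if $H\le2M\sqrt L$. Different probes occupy disjoint blocks, so the values of $H$ sum to at most $Mn\sqrt L$. On every sample path, at least $n/2$ of the probes are therefore clean.

*The mean score of a clean probe.* Condition on the history before a clean probe. In its $i$th test block, let $(y,z)\in I^2$ be the values that the estimators would have if both keys had continued to deliver the standard. The actual values are $(y+dW(i),z)$ if $\xi=1$ and $(y,z+dW(i))$ if $\xi=-1$. By Eq. (3), the first choice probability exceeds the second by at least $2dW(i)/\kappa$. The coin is independent of $S_0$, and $W(i)\ge(i/L)W(L)$. Hence

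$$E(\xi R)\ge\frac d{\kappa\sqrt L}\sum_{i=1}^LW(i)\ge\frac{d\,W(L)\sqrt L}{2\kappa}\ge\frac1{12\kappa^2}. \qquad (18)$$

Given $\xi$ as well, the $2L$ scored choices are independent, so $R$ has variance at most $1/2$. By Eq. (3), each choice probability is within $\kappa|D_N|$ of $p_0$. Using Eqs. (15) and (17),

$$|E(R\mid\xi)|\le\kappa\,\frac{H+dLW(L)}{\sqrt L}\le\kappa(2M+8\kappa).$$

Thus $E(R^2)\le V$, where $V=\tfrac12+\kappa^2(2M+8\kappa)^2$. The loss from clipping satisfies

$$|K\psi(R/K)-R|=\max(0,|R|-K)\le R^2/(4K).$$

If $K\ge6\kappa^2V$, Eq. (18) now gives $E(Z)\ge1/(24\kappa^2K)$.

*Ending the stage.* By Proposition 1, the probes that are not clean have non-negative conditional means. The conditional means in the batch therefore sum to at least $n/(48\kappa^2K)$. Because $n\ge K^3\ell$, this is at least $2\sqrt{2n\ell}$ whenever

$$K\ge K_0(\kappa)=\max\big(6\kappa^2V,\ 8\cdot48^2\kappa^4\big).$$

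By Eq. (10), the batch fails to make a declaration with conditional probability at most $e^{-\ell_j}$.

These probabilities sum over $j$ to less than $0.2\alpha$. Combining this with Eq. (13) and inducting on $j$, we find that with probability at least $1-\alpha$ no declaration is false and every stage $j$ ends by level $k_j$.

On that event stage $j$ uses at most $48\,n_jT_j$ blocks by Eq. (15), and the whole experiment uses at most $48\cdot64\,n_{J-1}T_{J-1}$ by Eq. (16). Since $\varepsilon<\varepsilon_{J-1}\le3\varepsilon/2$, we have $T_{J-1}\le T(\varepsilon)$ and $k_{J-1}+1\le4\lambda$. Thus

$$n_{J-1}\le2K^3\log(256\lambda^2/\alpha)\le6K^3\log(\lambda/\alpha),$$

which gives the stated bound. ∎

*The lower bound*

The idea is to compare the subject with others who value the standard differently but have temporary biases that may hide the difference. Memory smooths the effect that must be hidden, so a short list of bias sequences suffices for every possible schedule.

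<u>Proof of Theorem D.2:</u> Write $T=T(\varepsilon)$ and $L=\lceil T\rceil\le2T$. Choose $\tau'\in[0,1]$ with $|\tau'-\tilde\tau|=2\varepsilon$. Put $d=U(\tau')-u_S$ and $h=|d|W(L)$. By Eqs. (8) and (14),

$$0<h\le4\kappa/\sqrt T. \qquad (19)$$

If the procedure stops early, continue to block $N$ with the standard on both keys. Let $P$ be the law of the record $(\Theta,Y_1,\dots,Y_N)$.

Let $e_s^a$ equal $1$ if key $a$ delivers the standard in block $s$, and $0$ otherwise. Changing the utility of the standard to $U(\tau')$ would shift the estimator $\hat u_t^a$ by

$$v_t^a=d\sum_{s\le t}w_{t-s}\,e_s^a,\qquad v_0^a=0.$$

For $0\le i\le L$,

$$\frac{v_{t+i}^a-v_t^a}d=\sum_{t<s\le t+i}w_{t+i-s}\,e_s^a-\sum_{s\le t}(w_{t-s}-w_{t+i-s})\,e_s^a.$$

Both sums lie in $[0,W(i)]$, the second because the weights are non-increasing and the differences telescope. Hence $|v_{t+i}^a-v_t^a|\le h$.

For integers $q\ge0$, define the rounded sequence

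$$\zeta_t^a=h\lfloor v_{qL}^a/h\rfloor\quad\text{for }qL<t\le(q+1)L.$$

It is determined before the choice in block $t$, and $|v_t^a-\zeta_t^a|\le2h$. It is zero for the first $L$ blocks and changes by $-h$, $0$, or $h$ after every $L$ blocks. Let $\mathcal Z$ be the set of all pairs of sequences of this form on blocks $1,\dots,N$. Then $|\mathcal Z|\le9^{N/T}$.

For each fixed $z\in\mathcal Z$, define a comparison subject with the same $U$, weights, and initial value, but with standard utility $U(\tau')$. Its estimators are $\hat u_t^a+v_t^a$. In block $t\le N$ it chooses $A$ with probability

$$C\big(\Pi(\hat u_t^A+v_t^A-z_t^A),\ \Pi(\hat u_t^B+v_t^B-z_t^B)\big), \qquad (20)$$

and afterwards it uses the same rule with $z=0$. Since $z$ is fixed, this subject is monotone, and its equivalence point is $\tau'$. Let $P_z$ be the law of its record, and let $P'$ be the average of the $P_z$ over $\mathcal Z$.

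At each record, the likelihood under $P'$ is at least $|\mathcal Z|^{-1}$ times the likelihood under $P_z$ with $z$ equal to the sequence $\zeta$ computed from that record. Let $p_t$ be the true choice probability, and let $p_t'$ be the value of Eq. (20) at $z=\zeta$. Both are determined before $Y_t$, and $|p_t-p_t'|\le4\kappa h$. Taking expectations of the log likelihood ratio and using Eqs. (12) and (19),

$$\mathrm{KL}(P\|P')\le\log|\mathcal Z|+\sum_{t=1}^NE_P\,\mathrm{kl}(p_t\|p_t')\le(\log9+256\kappa^6)\frac NT\le257\kappa^6\frac NT. \qquad (21)$$

Let $F$ be the event that the procedure stops by block $N$ with an interval containing $\tilde\tau$. Validity gives $P(F)\ge1/2-\alpha\ge0.45$. On $F$ the interval misses $\tau'$, so $P_z(F)\le\alpha$ for every $z$, and hence $P'(F)\le\alpha$. By Eq. (11) and $\alpha\le1/20$,

$$\mathrm{KL}(P\|P')\ge0.45\log(1/\alpha)-\log2\ge\tfrac15\log(1/\alpha).$$

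Comparing this with Eq. (21) proves the theorem. ∎
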